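# A DIMENSION-FREE INEQUALITY FOR SEQUENTIAL BARYCENTERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probability measure on a separable Hilbert space is cut by a hyperplane through its barycenter, each piece is cut through its own barycenter, and so on, in arbitrary directions. This article shows that, for every measure with finite second moment and covariance $Q$, the mean distances from the mass to the successive cuts have sum at most an absolute constant times $\operatorname{tr}Q^{1/2}$. The bound follows from a general martingale inequality, and is sharp up to the constant for every $Q$. It yields an inversion theorem for sequential barycenter arrays in $\mathbb R^d$, which are then used to generate random measures with a prescribed mean vector. Applications include the center-of-gravity method for priors with finite variance, a prophet inequality for nonnegative convex Lipschitz costs, and the existence of a deterministic rule for contextual search in the unit ball whose total error has the optimal order $\sqrt d$.

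2020 *Mathematics Subject Classification.* Primary 60G42, 60E15. Secondary 60G57, 90C25, 68W27.

*Key words and phrases.* Sequential barycenter arrays, martingale inequalities, random probability measures, center-of-gravity method, contextual search.

## 1. Introduction.

The aim of this article is to determine how well repeated cuts through barycenters locate the mass of a probability measure, when nothing is assumed about its shape or about the directions of the cuts. On the line these cuts give the martingale of Dubins (1968). Hill and Monticino (1998) recorded the barycenters in an array, recovered the measure from the array, and randomized the array to obtain measures with a prescribed mean. Their preprint announced versions in two and three dimensions, but the recent approximation theory of Jara and Sing-Long (2025) is still one-dimensional.

In $\mathbb R^d$ the same operation is the center-of-gravity method of Levin (1965) and Newman (1965). Its analysis rests on Grünbaum's (1960) theorem that each side of a cut carries at least $1/e$ of the mass. This holds for uniform measures on convex bodies and for log-concave measures, but fails in general. Results for other measures (e.g., Dasgupta and Freund (2009)) use random directions, conditions on local covariances, and additional splits of a different kind.

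The main result here (Theorem 2.3) needs only a finite second moment. Suppose $X$ has covariance $Q$ and is observed in stages, and each stage reveals a half-space which contains $X$ and whose boundary passes through the previous conditional mean. Then
$$\sum_{n\ge1}E[\text{distance from $X$ to the $n$th boundary}]\le \text{const}\cdot\operatorname{tr}Q^{1/2}.$$
The half-spaces may depend on $X$ in any way. The theorem also counts the cuts at each scale, and allows half-spaces which miss $X$. In particular, the center-of-gravity method reaches expected accuracy $\epsilon$ in $O(d\log(1/\epsilon))$ expected steps for convex Lipschitz functions, under every prior for which the minimizer has finite variance.

Since the inequality holds for all such measures, it also has worst-case consequences. For contextual search in the unit ball it gives total error $O(\sqrt d+\Lambda)$, where $\Lambda$ is the total corruption of the answers. Earlier bounds over $N$ stages are $O(d\log d)$ without corruption (Liu, Paes Leme and Schneider (2021)) and $O(d\log N+\Lambda)$ with it (Paes Leme, Podimata and Schneider (2022)). For the cutting-plane game of Gollapudi et al. (2021) it replaces their bounds $O(d\log N)$ and $e^{O(d\log d)}$ by $O(\sqrt d)$. These worst-case rules are shown to exist, and no efficient implementation is claimed.

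For the related problem of online inverse linear optimization, horizon-free bounds of order $d$, and of order $\sqrt d$ for a randomized rule, are recalled from 2026 preprints (of Dewasurendra, of Cai et al., and of Sakaue) which could not be consulted. No priority over that work is claimed for the uncorrupted worst-case bounds.

Section 2 proves the inequality and its sharpness. Section 3 treats arrays in higher dimensions, Section 4 randomizes them, and Section 5 gives the applications.

## 2. The Barycenter Inequality.

Throughout this section, $H$ is a real separable Hilbert space and $X$ is an $H$-valued random vector with $E|X|^2<\infty$. Its covariance operator $Q$ has eigenvalues $\lambda_i$ and orthonormal eigenvectors $e_i$. Put
$$D(\epsilon)=\sum_i\log\Big(1+\frac{\lambda_i}{\epsilon^2}\Big),\qquad \tau=\operatorname{tr}Q^{1/2}=\sum_i\sqrt{\lambda_i},\qquad C=10^4,\qquad \kappa=\pi C\tau .$$
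Here $D(\epsilon)$ is always finite, and $\tau$ is finite in finite dimensions. The constant $C$ has not been optimized. Write $a^-=\max(-a,0)$.

Let $(\mathcal F_n)_{n\ge0}$ be any filtration, and let $b_n=E[X\mid\mathcal F_n]$. For $n\ge1$, let $w_n$ be any $\mathcal F_n$-measurable vector with $|w_n|\le1$. Thus $w_n$ may be chosen after the step from $b_{n-1}$ to $b_n$ is known.

**Definition 2.1.** The **displacement** and the **deviation** at stage $n$ are
$$\Delta_n=\langle w_n,b_n-b_{n-1}\rangle,\qquad \sigma_n=E\big[\,|\langle w_n,X-b_{n-1}\rangle|\ \big|\ \mathcal F_n\big].$$
The vector $w_n$ is a **cut** if $\langle w_n,X-b_{n-1}\rangle\ge0$ almost surely.

Since $\Delta_n=E[\langle w_n,X-b_{n-1}\rangle\mid\mathcal F_n]$, always $|\Delta_n|\le\sigma_n$. For a cut, $\Delta_n=\sigma_n$.

**Example 2.2.** Let $X=\pm1$ with probability $p$ each, and $X=0$ otherwise. Let the first stage reveal the sign $w_1$ of $X$, decided by a fair coin when $X=0$. Then $\Delta_1=\sigma_1=2p$. This cut removes only the fraction $2p$ of the variance, and the conditional $L^2$ norm of $w_1X$ is $\sqrt{2p}$.

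**Theorem 2.3.** *For every $\epsilon>0$,*
$$E\sum_{n\ge1}\frac{\Delta_n^2}{(\sigma_n+\epsilon)^2}\le C\,D(\epsilon).\tag{2.1}$$
*Consequently, with $0/0=0$,*
$$E\sum_{n\ge1}\frac{\Delta_n^2}{\sigma_n}\le\kappa .\tag{2.2}$$

If $\sigma_n$ is replaced by the conditional $L^2$ norm, (2.1) follows from concavity of the log-determinant of the conditional covariance (cf. Hamidi and Bayati (2023)). Example 2.2 shows why that version does not control cuts.

The proof uses instead the integral of the polar of a log-concave function, as in the functional Santaló inequality (Artstein-Avidan, Klartag and Milman (2004)) and the universal barrier (Nesterov and Nemirovskii (1994)). Here the integral is taken against a movable Gaussian weight. The use of one potential for each scale also appears in Liu, Paes Leme and Schneider (2021).

**Notation.** By translation and scaling, it suffices to prove (2.1) for $EX=0$ and $\epsilon=1$. Let $H_1$ be the finite-dimensional span of the $e_i$ with $\lambda_i>1$, let $P$ be the orthogonal projection onto $H_1$, and let $P'=I-P$. Let $\gamma$ be the standard normal density on $H_1$. (If $H_1=\{0\}$, integration over $H_1$ is evaluation at $0$.) Set
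$$A=QP+P',\qquad \varphi_0(x)=\tfrac12\langle A^{-1}x,x\rangle .$$
Call $\varphi:H\to\mathbb R$ a **penalty** if $\varphi-\varphi_0$ is nonnegative, convex and continuous. For a penalty $\varphi$ and $b,c,y\in H$, define
$$q_{\varphi,b}(y)=\inf_{x\in H}\{\varphi(x)-\langle x-b,y\rangle\},$$
$$Z(\varphi,b,c)=\int_{H_1}e^{q_{\varphi,b}(c+g)}\gamma(g)\,dg,\qquad \Phi(\varphi,b)=\sup_{c\in H}\log Z(\varphi,b,c).$$

**Lemma 2.4.** *Let $\varphi$ be a penalty and let $q=q_{\varphi,b}$. Then*

(i) $-\frac12D(1)\le\Phi(\varphi,b)\le\varphi(b)$, *and $Z(\varphi,b,c)$ is continuous in $c$;*

(ii) $q_{\varphi,b+z}(y)=q(y)+\langle z,y\rangle$;

(iii) *if $\varphi'(x)=\varphi(x)+\langle u,x-b\rangle^-$, then $q_{\varphi',b}(y)\ge\max\{q(y),q(y+u)\}$;*

(iv) *if $Pv=0$, then $q(y+v)+q(y-v)\ge2q(y)-|v|^2$.*

*Proof.* Using $\varphi\ge\varphi_0$ on one side and $x=b$ on the other,
$$\langle b,y\rangle-\tfrac12\langle Ay,y\rangle\le q(y)\le\varphi(b).$$
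So $q$ is concave and locally bounded, hence continuous. The upper bound in (i) follows, as does continuity of $Z$ by dominated convergence. Taking $c=0$ and averaging over $g$ and $-g$ gives $Z(\varphi,b,0)\ge\prod_{\lambda_i>1}(1+\lambda_i)^{-1/2}$, which proves the lower bound.

Part (ii) is immediate, and (iii) follows from $a^-\ge0$ and $a^-\ge-a$.

For (iv), let $x,x'$ have midpoint $\bar x$. Then $\varphi(x)+\varphi(x')\ge2\varphi(\bar x)+\frac14|P'(x-x')|^2$. Hence
$$\begin{aligned}&\varphi(x)-\langle x-b,y+v\rangle+\varphi(x')-\langle x'-b,y-v\rangle\\&\qquad\ge2q(y)+\tfrac14|P'(x-x')|^2-\langle P'(x-x'),v\rangle\ \ge\ 2q(y)-|v|^2.\qquad\square\end{aligned}$$

The next lemma is the main step. If the integrand of $Z$ is spread out in the direction in which the barycenter moves, then $\Phi$ gains by convexity. If it is not, a small increase of the penalty makes room for a second, disjoint copy of most of the integrand.

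**Lemma 2.5.** *Suppose $Z=Z(\varphi,b,c)$ satisfies $\log Z\ge\Phi(\varphi,b)-\frac1{100}$. Let $\nu$ be the probability measure on $H_1$ with density $Z^{-1}e^{q_{\varphi,b}(c+g)}\gamma(g)$, and let $m=c+\int g\,d\nu(g)$. Let $z,u\in H$ satisfy $|u|\le\frac1{10}$ and $s:=\langle u,Pz\rangle\in[0,\frac1{10}]$. Put*
$$\xi(g)=\langle z,c+g-m\rangle,\qquad B=\{g\in H_1:|\xi(g)|<s/2\}.$$

(i) *If $\nu(B)<\frac34$, then $\Phi(\varphi,b+z)\ge\log Z+\langle m,z\rangle+s^2/40$.*

(ii) *If $\nu(B)\ge\frac34$ and $\varphi'(x)=\varphi(x)+\langle u,x-b\rangle^-$, then $\Phi(\varphi',b+z)\ge\log Z+\langle m,z\rangle+\frac3{20}$.*

*Proof.* Write $q=q_{\varphi,b}$. Since $q$ is bounded above, $m$ is well defined, and $\int\xi\,d\nu=0$.

(i) By Lemma 2.4 (ii), $Z(\varphi,b+z,c)=Ze^{\langle m,z\rangle}\int e^\xi d\nu$. The function $e^\xi-1-\xi$ is nonnegative, and off $B$ it is at least $e^{-s/2}-1+s/2\ge s^2/9$. Thus
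$$\int e^\xi d\nu\ge1+s^2/36\ge e^{s^2/40}.$$

(ii) For $t\in\{-1,0,1\}$, let
$$h_t(g)=e^{q(c+g+tP'u)}\,\gamma(g-tPu).$$
A translation gives $\int h_{-1}=Z(\varphi,b,c-u)\le e^{1/100}Z$. Lemma 2.4 (iv) and the formula for $\gamma$ give $h_1h_{-1}\ge e^{-|u|^2}h_0^2$. By the Cauchy–Schwarz inequality,
$$\int_Bh_1\ \ge\ e^{-|u|^2}\,\frac{\big(\int_Bh_0\big)^2}{\int h_{-1}}\ \ge\ \frac9{16}e^{-1/50}Z.\tag{2.3}$$

Let $B'=B-Pu$. Since $\xi(g-Pu)=\xi(g)-s$, the values of $\xi$ on $B'$ lie in $(-3s/2,-s/2)$. In particular $B$ and $B'$ are disjoint. Apply Lemma 2.4 (ii) and (iii), using $q(y)$ on $B$ and $q(y+u)$ on $B'$:
$$\begin{aligned}e^{-\langle m,z\rangle}Z(\varphi',b+z,c)&\ge\int_Be^{\xi(g)+q(c+g)}\gamma(g)\,dg+\int_{B'}e^{\xi(g)+q(c+g+u)}\gamma(g)\,dg\\&\ge e^{-s/2}\int_Bh_0+e^{-3s/2}\int_Bh_1 .\end{aligned}$$
By (2.3), this is at least $\big(\frac34e^{-0.05}+\frac9{16}e^{-0.17}\big)Z>1.18\,Z>e^{3/20}Z$. $\square$

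*Proof of Theorem 2.3.* Let $z_n=b_n-b_{n-1}$. Reversing the sign of $w_n$ changes neither $\Delta_n^2$ nor $\sigma_n$, so assume that $a_n:=\langle w_n,Pz_n\rangle\ge0$. Put
$$\theta_n=\min\Big(1,\frac{a_n}{1+\sigma_n}\Big),\qquad u_n=\frac{w_n}{10\max(a_n,1+\sigma_n)} .$$
Then $|u_n|\le\frac1{10}$, $\langle u_n,Pz_n\rangle=\theta_n/10$, and
$$E\big[\langle u_n,X-b_{n-1}\rangle^-\mid\mathcal F_n\big]\le\tfrac1{10}.\tag{2.4}$$

Fix $N$ and $0<\delta\le\frac1{100}$. Starting from $\varphi_0$, define $\mathcal F_n$-measurable penalties $\varphi_n$ as follows, writing $\Phi_n=\Phi(\varphi_n,b_n)$. Let $c$ be the first point of a fixed dense sequence in $H$ for which
$$\log Z(\varphi_{n-1},b_{n-1},c)\ge\Phi_{n-1}-\delta .$$
Apply Lemma 2.5 with $z=z_n$ and $u=u_n$. Its vector $m=m_{n-1}$ is $\mathcal F_{n-1}$-measurable. Let $J_n\in\mathcal F_n$ be the event that case (ii) occurs, and set
$$\varphi_n(x)=\varphi_{n-1}(x)+1_{J_n}\langle u_n,x-b_{n-1}\rangle^- .$$
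These objects are measurable, because the infimum defining $q$ and the supremum defining $\Phi$ may be taken over the dense sequence. In both cases of the lemma,
$$\Phi_n-\Phi_{n-1}\ \ge\ \langle m_{n-1},z_n\rangle+\frac{\theta_n^2}{4000}+\frac{1_{J_n}}{10}-\delta .\tag{2.5}$$

Each $\Phi_n$ is integrable by Lemma 2.4 (i). Integrate (2.5) over $\{|m_{n-1}|\le k\}$, where the first term on the right has integral zero, and let $k\to\infty$. Summing over $n$ gives
$$E\Phi_N\ge-\tfrac12D(1)+\frac1{4000}E\sum_{n\le N}\theta_n^2+\frac1{10}\sum_{n\le N}\Pr(J_n)-N\delta .$$
On the other hand, Lemma 2.4 (i), the conditional Jensen inequality and (2.4) give
$$E\Phi_N\le E\varphi_N(b_N)\le E\varphi_N(X)\le\frac12\sum_i\min(1,\lambda_i)+\frac1{10}\sum_{n\le N}\Pr(J_n).$$
The terms involving $J_n$ cancel. Let $\delta\to0$ and then $N\to\infty$. Since $\min(1,\lambda)\le1.45\log(1+\lambda)$,
$$E\sum_n\theta_n^2\le4900\,D(1).$$

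Next, $|\Delta_n|\le\min(\sigma_n,\ a_n+|P'z_n|)$, so $|\Delta_n|/(1+\sigma_n)\le\theta_n+|P'z_n|$. Martingale increments are orthogonal, so
$$E\sum_n|P'z_n|^2\le\sum_{\lambda_i\le1}\lambda_i\le1.45\,D(1).$$
Hence the left side of (2.1) is at most $(9800+2.9)D(1)\le CD(1)$.

Finally, integrate (2.1) over $\epsilon\in(0,\infty)$. Since $\int_0^\infty(\sigma+\epsilon)^{-2}d\epsilon=1/\sigma$ and $\int_0^\infty\log(1+\lambda/\epsilon^2)\,d\epsilon=\pi\sqrt\lambda$, this gives (2.2). $\square$

**Corollary 2.6.** *If every $w_n$ is a cut, then*
$$\sum_{n\ge1}E\langle w_n,X-b_{n-1}\rangle\le\kappa\qquad\text{and}\qquad E\,\#\{n:\sigma_n\ge\epsilon\}\le4C\,D(\epsilon).$$

*Proof.* Put $\Delta_n=\sigma_n$ in Theorem 2.3. $\square$

**Corollary 2.7.** *Suppose $\tau<\infty$. For arbitrary $w_n$ and finite $N$, let*
$$R=E\sum_{n\le N}\langle w_n,X-b_{n-1}\rangle,\qquad L=E\sum_{n\le N}\langle w_n,X-b_{n-1}\rangle^- .$$
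*Then $R\le\kappa+\sqrt{2\kappa L}$.*

*Proof.* Here $R=E\sum_{n\le N}\Delta_n$ and $R+2L=E\sum_{n\le N}\sigma_n$. By (2.2) and Cauchy–Schwarz, $R^2\le\kappa(R+2L)$. If $R>\kappa$, then $(R-\kappa)^2\le R(R-\kappa)\le2\kappa L$. $\square$

The next two examples show that only the constants in Theorem 2.3 and Corollary 2.7 can be improved. In both, the $r_{ij}$ are independent fair signs, revealed one at a time with $j$ increasing for each $i$. At the stage which reveals $r_{ij}$, take $w_n=r_{ij}e_i$.

**Example 2.8.** Given any $Q$, let $X=\sum_i\sqrt{3\lambda_i}\,\big(\sum_{j\ge1}r_{ij}2^{-j}\big)e_i$, which has covariance $Q$. Every $w_n$ is a cut, and $\Delta_n=\sigma_n=\sqrt{3\lambda_i}\,2^{-j}$. So the left side of (2.2) equals $\sqrt3\,\tau$. Also, for $y\ge0$,
$$\frac{y^2}{(1+y)^2}\ge\frac{y^2}{2(1+y^2)}\ge\frac16\log\frac{1+4y^2}{1+y^2}.$$
With $y=\sigma_n/\epsilon$ the right side telescopes in $j$. Thus the left side of (2.1) is at least $D(\epsilon)/6$, for every $\epsilon$.

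**Example 2.9.** In $\mathbb R^d$, fix an odd $k$, let $S_i=\sum_{j\le k}r_{ij}$, and let $X=\sum_i\sqrt{\lambda_i}\operatorname{sgn}(S_i)e_i$. Each sign is independent of the preceding barycenter. Over the $dk$ stages, therefore, $R=\tau E|S_1|\ge\tau\sqrt{k/3}$, while $L\le2k\tau$. Hence $R\ge\max(\tau,\sqrt{\tau L/6})$.

## 3. Sequential Barycenter Arrays in Higher Dimensions.

This section extends to $H$ the inversion formula and the characterization of arrays in Hill and Monticino (1998). Arrays are indexed by finite words $v$ in the symbols $+$ and $-$, including the empty word $\varnothing$. Let $F$ be a probability measure on $H$ with finite second moment.

**Definition 3.1.** A family of points $b_v$ and unit vectors $w_v$ is a **sequential barycenter array** (SBA) of $F$ if there are nonzero measures $F_v$, with $F_\varnothing=F$, such that for every $v$:

(3.1) $F_v=F_{v+}+F_{v-}$, and $b_v$ is the barycenter of $F_v$;

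(3.2) $F_{v\pm}$ is carried by $\{x:\pm\langle w_v,x-b_v\rangle\ge0\}$;

(3.3) if $b_{v+}=b_{v-}$, then $F_{v+}$ and $F_{v-}$ have equal mass.

Every choice of directions gives an SBA of $F$, by sharing equally any mass on a cutting hyperplane. The definition also permits unequal sharing, because the martingale in Theorem 3.4 may converge to a point on a cut.

By (3.1) and (3.3), the array determines the masses $p_v=F_v(H)$:
$$p_\varnothing=1,\qquad p_{v\pm}=p_v\,\frac{|b_v-b_{v\mp}|}{|b_{v+}-b_{v-}|}\qquad\Big(\text{here }\frac00=\frac12\Big).\tag{3.4}$$
They define a random infinite word whose first $n$ symbols, denoted $V_n$, satisfy $\Pr(V_n=v)=p_v$ for $|v|=n$. Call the array **spanning** if, almost surely,
$$\sum_n|\langle w_{V_n},x\rangle|=\infty\quad\text{for all }x\ne0 .$$

**Theorem 3.2.** *Suppose the covariance of $F$ has $\tau<\infty$, as is automatic in $\mathbb R^d$. Then every SBA of $F$ satisfies*
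$$\sum_v\int|\langle w_v,x-b_v\rangle|\,dF_v(x)\le\kappa.\tag{3.5}$$
*If the array is spanning, then $F$ is the weak limit of $\sum_{|v|=n}p_v\delta_{b_v}$. In particular, a spanning array belongs to at most one measure with $\tau<\infty$.*

*Proof.* Using the densities $dF_v/dF$ as conditional probabilities, realize $X$ and the random word together so that $\Pr(X\in\cdot\,,V_n=v)=F_v$. For $\mathcal F_n=\sigma(V_n)$ this gives $b_n=b_{V_n}$. Let $w_n=\pm w_{V_{n-1}}$, the sign being the $n$th symbol. By (3.2) each $w_n$ is a cut, so (3.5) follows from Corollary 2.6.

The martingale $b_n$ converges in $L^2$ to $b_\infty=E[X\mid\mathcal F_\infty]$. By the conditional Jensen inequality,
$$E|\langle w_n,X-b_\infty\rangle|\le2E|\langle w_n,X-b_{n-1}\rangle| .$$
Hence $\sum_n|\langle w_n,X-b_\infty\rangle|<\infty$ almost surely. For a spanning array this forces $X=b_\infty$. $\square$

**Example 3.3.** In the plane, use the direction $(\cos\frac1n,\sin\frac1n)$ at stage $n$. The cuts become parallel, but the array is spanning because the harmonic series diverges. So these cuts recover every distribution with finite variance.

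**Theorem 3.4.** *A family $(b_v,w_v)$ with $|w_v|=1$ and $\sup_v|b_v|<\infty$ is an SBA of some measure if and only if, for every $v$,*

(i) $b_v=tb_{v+}+(1-t)b_{v-}$ *for some $t\in(0,1)$, and*

(ii) $\pm\langle w_v,b_u-b_v\rangle\ge0$ *whenever the word $u$ begins with $v\pm$.*

*Proof.* Necessity follows from (3.1) and (3.2). Sufficiency uses the martingale argument of Hill and Monticino. Define $p_v$ by (3.4). By (i), all $p_v$ are positive and $b_{V_n}$ is a bounded martingale. Let $X$ be its limit, and put $F_v=\Pr(X\in\cdot\,,V_{|v|}=v)$. Then (3.1) and (3.3) hold by construction, and (3.2) follows by passing to the limit in (ii). $\square$

## 4. Random SBA Distributions on a Convex Body.

Let $K\subset\mathbb R^d$ be a convex body. Let $\mu_0$ be a probability measure on its interior, and $\mu$ a probability measure on $(0,1)$. Choose $b_\varnothing$ according to $\mu_0$, and let the cell $A_\varnothing$ be the interior of $K$.

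For each word $v$, independently choose uniform unit vectors $w_v,t_v$ and numbers $U_{v+},U_{v-}$ with law $\mu$. Orient $t_v$ so that $\langle w_v,t_v\rangle>0$. The line through $b_v$ with direction $t_v$ meets $A_v$ in an open segment with endpoints $b_v\pm\ell_\pm t_v$. Set
$$b_{v\pm}=b_v\pm U_{v\pm}\,\ell_\pm t_v,\qquad A_{v\pm}=\{x\in A_v:\pm\langle w_v,x-b_v\rangle>0\}.$$
Then $b_v\in A_v$ for all $v$, so the conditions of Theorem 3.4 hold.

**Definition 4.1.** $B^K_{(\mu_0,\mu)}$ is the law of the random measure $\lim_n\sum_{|v|=n}p_v\delta_{b_v}$.

For $K=[0,1]$ this is the construction of Hill and Monticino.

**Theorem 4.2.** (i) *Under $B^K_{(\mu_0,\mu)}$ the mean vector has law $\mu_0$. Almost surely, the generated measure is the only one with finite variance which has the generated array.*

(ii) *If $\mu$ has support $[0,1]$ and $m$ is interior to $K$, then the weak support of $B^K_{(\delta_m,\mu)}$ consists of all probability measures on $K$ with mean $m$.*

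*Proof.* (i) The mean is $b_\varnothing$. The mass $p_v$ depends only on $b_\varnothing$ and on the choices at proper prefixes of $v$. Under the joint law of the array and the random word, the $w_{V_n}$ are therefore independent and uniform. By Fubini's theorem almost every array is spanning, and Theorem 3.2 applies.

(ii) The measures with mean $m$ form a closed set which contains the support. Those with a density bounded between two positive constants on $K$ are dense in this set. Indeed, one such measure is a mixture of the uniform laws on $K$ and on a suitable small ball. Any measure with mean $m$ can be contracted slightly toward $m$, convolved with the uniform law on a small centered ball, and mixed with a small multiple of that one.

So let $F$ have such a density, and form its SBA using the coordinate directions cyclically. Each cell $A_v$ contains a homothetic copy of itself, of ratio $\frac14$, at distance at least $\frac14\operatorname{diam}A_v$ from $b_v$. Hence, for a constant $c_F$,
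$$\sum_{|v|=n}p_v\operatorname{diam}A_v\le c_F\,E|X-b_n| ,$$
and the right side tends to $0$ by the proof of Theorem 3.2. Fix $\epsilon>0$, and choose $n$ so that the sum is less than $\epsilon$.

The first $n$ levels of this array arise from parameters with $\langle w_v,t_v\rangle>0$ and $U_{v\pm}\in(0,1)$. Near these values, the points, masses and cell diameters at level $n$ depend continuously on the finitely many parameters. Any generated measure is a sum of pieces of mass $p_v$ carried by the closures of its cells. On a sufficiently small neighborhood of the parameters, it is therefore within $3\epsilon$ of $F$ in the Wasserstein distance $W_1$. That neighborhood has positive probability. $\square$

## 5. Applications.

**The Center-of-Gravity Method.** Let $f$ be a random convex $1$-Lipschitz function on $H$, with a minimizer $X$ satisfying $E|X|^2<\infty$. At stage $n$ a subgradient $g_n$ of $f$ at $b_{n-1}$ is observed, and $\mathcal F_n$ contains the observations so far. Thus each query is made at the posterior mean of the minimizer. The posterior need not be log-concave or have a density.

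**Proposition 5.1.** *This method satisfies $\sum_{n\ge0}E[f(b_n)-f(X)]\le\kappa$. For each $\epsilon>0$ there is a stopping time $T$ such that*
$$E[f(b_{T-1})-f(X)]\le\epsilon,\qquad ET\le1+4C\,D(\epsilon).$$
*In $\mathbb R^d$, $D(\epsilon)\le d\log\big(1+E|X-EX|^2/(d\epsilon^2)\big)$.*

*Proof.* With $w_n=-g_n$, convexity gives $\langle w_n,X-b_{n-1}\rangle\ge f(b_{n-1})-f(X)\ge0$. Apply Corollary 2.6, and let $T$ be the first $n$ with $\sigma_n<\epsilon$. Then $T-1\le\#\{n:\sigma_n\ge\epsilon\}$, and the expected error is at most $E\sigma_T$. The last assertion follows from concavity of the logarithm. $\square$

**A Prophet Inequality for Convex Costs.** At each of $N$ stages a controller chooses a point of $H$, pays the value there of a random function $f_n$, and then observes a subgradient $g_n$ at that point. A prophet, who knows all the $f_n$ in advance, uses a single point $X$ throughout. The functions may be dependent in any way.

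**Proposition 5.2.** *Suppose each $f_n$ is nonnegative, convex and $1$-Lipschitz, and $X$ is square-integrable with $\tau<\infty$. If the prophet's expected cost $L^*=E\sum_{n\le N}f_n(X)$ is finite, then*
$$E\sum_{n\le N}f_n(b_{n-1})\le L^*+\sqrt{2\kappa L^*}+\kappa .$$

*Proof.* With $w_n=-g_n$,
$$\langle w_n,X-b_{n-1}\rangle\ge f_n(b_{n-1})-f_n(X)\ge-f_n(X).\tag{5.1}$$
So in Corollary 2.7, $L\le L^*$, and $R$ bounds the controller's expected excess cost. $\square$

Bubeck and Sellke (2020) proved bounds of this form for Thompson sampling over finitely many actions, with an entropy in place of $\tau$.

**Worst-Case Search.** For a compact convex set $K\subset\mathbb R^d$, let $\tau_K$ be the supremum of $\operatorname{tr}Q^{1/2}$ over all laws on $K$, and let $\kappa_K=\pi C\tau_K$. Since $\operatorname{tr}Q^{1/2}\le\sqrt{d\operatorname{tr}Q}$, the unit ball has $\tau_K=\sqrt d$ and the cube $[0,1]^d$ has $\tau_K=d/2$.

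The next theorem removes the prior. The passage from martingale inequalities to strategies is familiar (e.g., Rakhlin and Sridharan (2017)), as is the use of fixed points to obtain deterministic forecasts (Foster and Hart (2021)).

**Theorem 5.3.** *For each $\eta>0$ there is a deterministic rule which chooses $y_n\in K$ from $w_1,\dots,w_{n-1}$ such that, for all sequences with $|w_n|\le1$, all $x\in K$ and all $N$,*
$$\sum_{n\le N}\langle w_n,x-y_n\rangle\le\Big(1+\frac1{2\eta}\Big)\kappa_K+\eta\sum_{n\le N}\langle w_n,x-y_n\rangle^- .$$

*Proof.* Let $\psi(a)=a-\eta a^-$. A *model* consists of a finite probability space, a finite filtration with $\mathcal F_0$ trivial, a $K$-valued $X$, and vectors $w_n$ as in Section 2. For continuous $h:K\to\mathbb R$, let
$$M(h)=\sup E\Big[h(X)+\sum_n\psi(\langle w_n,X-b_{n-1}\rangle)\Big],$$
the supremum being over all models. Constant models show that $M(h)\ge\max h$. By Corollary 2.7 and the inequality $\sqrt{2\kappa L}-\eta L\le\kappa/(2\eta)$,
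$$M(h)\le\max h+\big(1+\tfrac1{2\eta}\big)\kappa_K .$$

It is claimed that for each $h$ there is a $y\in K$ with
$$M\big(h+\psi(\langle w,\cdot-y\rangle)\big)\le M(h)\quad\text{whenever }|w|\le1.\tag{5.2}$$
Suppose not. Then for each $y$ there are a vector $w$ and a model whose value, for the function on the left of (5.2), exceeds $M(h)$. The same pair works on an open neighborhood of $y$. Cover $K$ by finitely many such neighborhoods, with vectors $w^{(i)}$ and models having means $z_i\in K$. Let $(\rho_i)$ be a subordinate continuous partition of unity. Brouwer's theorem gives a $y\in K$ with
$$y=\sum_i\rho_i(y)z_i .$$

Form a new model as follows. At stage $1$, reveal an index $i$ chosen with probability $\rho_i(y)$, and put $w_1=w^{(i)}$. Then run the $i$th model, padded if necessary with stages at which $w_n=0$. The new model has $b_0=y$. Its value for $h$ is therefore an average of numbers greater than $M(h)$, which is impossible. This proves (5.2).

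Start with $h_0=0$. Choose $y_n$ by (5.2) for $h_{n-1}$, and put $h_n=h_{n-1}+\psi(\langle w_n,\cdot-y_n\rangle)$. Then $h_N(x)\le M(h_N)\le M(0)$, as required. $\square$

**Example 5.4.** (Contextual search.) A point $x\in K$ is hidden. At stage $n$ an adversary presents a unit vector $u_n$, and the searcher guesses $\langle u_n,x\rangle$. The searcher learns only whether the guess is below $\langle u_n,x\rangle+\zeta_n$, where $\zeta_n$ is an unknown corruption.

Guess $\langle u_n,y_n\rangle$. Put $w_n=u_n$ if the guess is reported low, and $w_n=-u_n$ otherwise. Then $\langle w_n,x-y_n\rangle^-\le|\zeta_n|$. Since $|a|=a+2a^-$, Theorem 5.3 with $\eta=1$ gives
$$\sum_n|\langle u_n,x-y_n\rangle|\le\tfrac32\kappa_K+3\sum_n|\zeta_n| .$$
Without corruption, the total error is $O(\sqrt d)$ on the unit ball and $O(d)$ on the unit cube. Both orders are optimal, even for randomized rules. To see this, present the coordinate vectors in turn, with $x$ uniform on $\{\pm d^{-1/2}\}^d$ or on $\{0,1\}^d$.

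**Example 5.5.** (Cutting planes.) After seeing $y_n$, an adversary gives a unit vector $w_n$ with $\langle w_n,x-y_n\rangle\ge0$. The loss is the distance from $x$ to the hyperplane through $y_n$ normal to $w_n$. By Theorem 5.3, the total loss is at most $\frac32\kappa_K$, which is $O(\sqrt d)$ on the unit ball.

**Example 5.6.** (Small losses.) Let $f_1,\dots,f_N$ be nonnegative convex $1$-Lipschitz functions on $\mathbb R^d$, with $f_n$ revealed after $y_n$ is chosen. Suppose a number $L>0$ is known in advance. Use Theorem 5.3 with $\eta=\sqrt{\kappa_K/(2L)}$, and with $-w_n$ a subgradient of $f_n$ at $y_n$. As in (5.1), every $x\in K$ with $\sum_nf_n(x)\le L$ satisfies
$$\sum_{n\le N}\big(f_n(y_n)-f_n(x)\big)\le\kappa_K+\sqrt{2\kappa_KL}.$$
On the unit ball this is $O(\sqrt d+d^{1/4}\sqrt L)$, for every $N$ and without any smoothness assumption.

For $L\ge\sqrt d$ this order is optimal. In Example 2.9, take $\lambda_i=1/d$ and use the costs $|x_i-r_{ij}/\sqrt d|$. Every rule has expected cost at least $k\sqrt d$. The cost of the point $X$ never exceeds $k\sqrt d$, and has expectation at most $k\sqrt d-\sqrt{dk/3}$. Take $k$ to be the largest odd integer not exceeding $L/\sqrt d$.

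## References

Artstein-Avidan, S., Klartag, B. and Milman, V., *The Santaló point of a function, and a functional form of the Santaló inequality*, Mathematika **51** (2004), 33–48.

Bubeck, S. and Sellke, M., *First-order Bayesian regret analysis of Thompson sampling*, Proc. Algorithmic Learning Theory (2020).

Dasgupta, S. and Freund, Y., *Random projection trees for vector quantization*, IEEE Trans. Inform. Theory **55** (2009), 3229–3242.

Dubins, L. E., *On a theorem of Skorohod*, Ann. Math. Statist. **39** (1968), 2094–2097.

Foster, D. P. and Hart, S., *Forecast hedging and calibration*, J. Political Economy **129** (2021), 3447–3490.

Gollapudi, S., Guruganesh, G., Kollias, K., Manurangsi, P., Paes Leme, R. and Schneider, J., *Contextual recommendations and low-regret cutting-plane algorithms*, Adv. Neural Inform. Process. Systems **34** (2021).

Grünbaum, B., *Partitions of mass-distributions and of convex bodies by hyperplanes*, Pacific J. Math. **10** (1960), 1257–1261.

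Hamidi, N. and Bayati, M., *The elliptical potential lemma for general distributions with an application to linear Thompson sampling*, Operations Research **71** (2023).

Hill, T. and Monticino, M., *Constructions of random distributions via sequential barycenters*, Ann. Statist. **26** (1998), 1242–1253. Preprint version: *Sequential barycenter arrays and random probability measures*.

Jara, A. and Sing-Long, C., *Discrete sequential barycenter arrays: representation, approximation, and modeling of probability measures*, arXiv:2512.02249 (2025).

Levin, A. Yu., *On an algorithm for the minimization of convex functions*, Soviet Math. Dokl. **6** (1965), 286–290.

Liu, A., Paes Leme, R. and Schneider, J., *Optimal contextual pricing and extensions*, Proc. ACM–SIAM Symp. Discrete Algorithms (2021).

Nesterov, Yu. and Nemirovskii, A., *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

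Newman, D. J., *Location of the maximum on unimodal surfaces*, J. ACM **12** (1965), 395–398.

Paes Leme, R., Podimata, C. and Schneider, J., *Corruption-robust contextual search through density updates*, Proc. Conference on Learning Theory (2022).

Rakhlin, A. and Sridharan, K., *On equivalence of martingale tail bounds and deterministic regret inequalities*, Proc. Conference on Learning Theory (2017).
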